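# LEARNING UTILITIES, NOT ONLY INCENTIVES: A $T^{3/4}$ REGRET THRESHOLD FOR PAYOFF-BASED AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who pays a no-regret learner can learn its incentives. The rest of its utility function, such as a cost that another player imposes whatever the learner does, affects no comparison between strategies and is generally treated as unlearnable. We ask whether a learner can keep that part to itself when, like a standard bandit algorithm, it observes only its own play and its total payoff. The answer depends on its regret. Consider any perfect-recall game in which the other players are frozen, and any such learner with expected regret at most $R\ge\sqrt T$ over $T$ rounds. Using bounded payments and terminal histories, a principal can recover the learner's whole utility table, up to information-set potentials, with error $\widetilde O(R/T^{3/4})$. In normal form, only one additive constant remains unknown. Conversely, we construct a bandit learner with regret $R$ against which every principal has error $\Omega(\min\{1,R/T^{3/4}\})$. Utilities can therefore be learned from all such agents exactly when $R=o(T^{3/4})$. At square-root regret, accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-4})$ rounds, compared with $\varepsilon^{-2}$ for incentives.

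## 1 INTRODUCTION

A buyer's software repeatedly chooses between two offers on a platform. Each order is then handled carefully or carelessly, at random. The platform records the handling and may pay a rebate. The software sees one number, its net payoff, and feeds it to a bandit algorithm. Careless handling costs the buyer the same amount under either offer, so this cost changes no best response, equilibrium, or regret. Yet it is what the platform must know to decide whether better handling is worth its price. Can the platform learn it from the buyer's choices?

The three closest papers set such quantities aside. Zhang et al. (2026) learn a normal-form game through payments, up to terms that depend only on the other players' actions, and argue that behavior cannot reveal those terms. Yorulmaz & Başar (2026) learn continuation-value differences in extensive form from trajectories. Anonymous (2027) holds the other players in a *frozen environment* and uses a centered payment game to learn an agent's *quotient representative*, the part of its payoff on which incentives depend.

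For agents with full feedback, nothing more can be learned in general. Exponential weights, for example, behaves identically under strategically equivalent utilities. The buyer's software is different. It is *payoff-based*: it cannot always tell whether a low payoff came from its own choice, from careless handling, or from a small rebate. A particular bandit algorithm may well leak the cost of careless handling. Our question is whether every such algorithm must, including one designed to conceal that cost.

The principal can force a leak in two steps. First, it hides a secret in the shape of the noise in its payments, and arranges that any agent whose play fails to spell out the secret accumulates regret. Second, it studies the agent's mistakes. To recover the secret for most noise shapes, the agent must weigh each payoff level at face value. It then weighs utility at face value too, so its mistakes correlate with the moves it did not see, in proportion to their utility.

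**Contributions.** We take up four questions.

(1) *What can a regret bound force an agent to do?* It can force the agent to decode a fresh secret about every $\sqrt T$ rounds (Proposition 3.2). We use the centered payment game with a moving reference point. No signals, restarts, or blockwise regret bounds are needed.

(2) *Does this reveal utilities?* Yes. One frozen environment yields the table up to information-set potentials, with error $\widetilde O(R/T^{3/4})$ (Theorem 4.2). The agent may know its own table and the principal's algorithm.

(3) *Can the agent prevent it?* Only by accepting regret of order $T^{3/4}$. A simple learner matches the upper bound up to a logarithmic factor in every game with a hidden move (Theorem 5.1 and Corollary 5.2).

(4) *What if the other players also learn?* The rate survives if they disobey their recommendations in polylogarithmically many rounds (Corollary 6.1). Arbitrary no-regret opponents are left open.

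## 2 MODEL AND BENCHMARK

Fix a finite perfect-recall game and one agent. Chance and the other players follow a fixed law, known to the principal and sampled afresh each round. Delete the histories this frozen environment never produces, and let $Z$ be the remaining terminal histories. The agent's *table* $u:Z\to[0,1]$ is unknown to the principal. We assume that on every path the agent has a choice of at least two actions.

The *view* $\sigma(z)$ is the sequence of the agent's information sets and actions along $z$. Let $\Sigma$ be the set of views and $X\subseteq[0,1]^\Sigma$ the realization plans (Koller et al., 1996), restricted to these coordinates. Under plan $x$, history $z$ has probability $\rho(z)x(\sigma(z))$, where $\rho(z)\ge\rho_{\min}>0$ is the environment's reach probability. Write $\rho(\sigma)=\sum_{z:\sigma(z)=\sigma}\rho(z)\le1$.

**Definition 2.1 (Payoff-based agents and regret).** *In round $t$, the principal privately fixes a randomized rule mapping terminal histories to payments in $[0,B]$, and the agent chooses $x_t\in X$. The principal observes the terminal history $z_t$ and the payment $q_t$. The agent is* payoff-based *if $x_t$ is a function of a private random seed and the pairs $(\sigma(z_s),\,u(z_s)+q_s)$ for $s<t$.*

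*Let $U_t(x)$ be the expected utility plus payment of plan $x$ under the rule of round $t$. The agent has* regret at most $R$ *if*
$$\mathbb E\max_{x\in X}\sum_{s\le t}\big(U_s(x)-U_s(x_s)\big)\le R\qquad\text{for all }t\le T.$$

The agent's function is otherwise arbitrary and may depend on $u$. Exp3.P on pure plans (Auer et al., 2002) is an example with $R=\widetilde O(\sqrt T)$.

Let $H$ be the linear span of $X-X$, let $\Pi$ be the orthogonal projection onto $H$, and let $|\cdot|$ be the Euclidean norm. Plan $x$ has expected utility $\langle c,x\rangle$, where $c(\sigma)=\sum_{z:\sigma(z)=\sigma}\rho(z)u(z)$. The quotient representative is $h=\Pi c$, and $c-h$ is an information-set potential.

**Definition 2.2 (Three parts of a table).** *With $\sigma=\sigma(z)$, write*
$$u(z)=\underbrace{\frac{h(\sigma)}{\rho(\sigma)}}_{\text{incentive part}}+\underbrace{u(z)-\frac{c(\sigma)}{\rho(\sigma)}}_{\text{hidden part}}+\underbrace{\frac{c(\sigma)-h(\sigma)}{\rho(\sigma)}}_{\text{potential part}}.$$
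*The benchmark $u^\star$ is the sum of the first two parts. The* error *of an estimate $\widehat u$ is $\|\widehat u-u^\star\|_\infty$.*

The hidden part contributes nothing to any plan's expected utility. In the opening example, it carries the cost of careless handling. When the agent has one information set, the potential part is a single constant. The benchmark has to omit that part.

**Proposition 2.3 (Potentials stay hidden).** *If $u$ and $u'$ differ only in their potential parts, every payoff-based agent with table $u$ has a payoff-based counterpart with table $u'$, the same play, and the same regret.*

*Proof.* The difference $u'-u$ is a function of the view and has the same expectation under all plans. The counterpart subtracts it from each payoff and runs the original agent. □

**Conventions.** Put $D=\sqrt{|\Sigma|}$, $r=1/|\Sigma|$, and $B=6D/\rho_{\min}+3$. For each view choose a pure plan that plays it, and let $x^\circ$ be their average. Appendix A verifies that
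$$x^\circ+v\in X\ \text{ for all }v\in H\text{ with }|v|\le r,\qquad \Pi_{\sigma\sigma}\ge r.\tag{1}$$
The vector $\widehat x_t=\mathbf 1_{\sigma(z_t)}/\rho(\sigma(z_t))$ is an unbiased estimate of $x_t$. The letter $K$ denotes a quantity bounded by a polynomial in $|Z|$ and $1/\rho_{\min}$, and may change between occurrences.

## 3 WHAT REGRET FORCES

The principal knows a regret bound $R$ with $\sqrt T\le R\le T^{3/4}$. Fix a confidence parameter $0<\delta\le(r/(6D))^2$, and set
$$\alpha=\frac R{T^{3/4}},\quad \Lambda=\ln\frac3\alpha,\quad \eta=\frac RT,\quad \beta=\frac\delta R,\quad \lambda=\sqrt{\eta\beta}=\sqrt{\frac\delta T},\quad m=\Big\lceil\frac{2\Lambda}\lambda\Big\rceil,\quad N=\Big\lfloor\frac T{2m}\Big\rfloor.$$

**Cancelling the incentives.** The first $T_1=\lfloor T/2\rfloor$ rounds run the known payment game (Zhang et al., 2026; Anonymous, 2027). The principal pays $B/2+\langle p_t,\widehat x_t\rangle$. It chooses $p_t$ by projected gradient descent on $\{p\in H:|p|\le D\}$, with losses $\langle p,\widehat x_t-x^\circ\rangle$ and step $T^{-1/2}$. It then sets $\widehat h=-T_1^{-1}\sum_tp_t$.

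**Lemma 3.1 (Regret after cancellation).** *We have $\mathbb E|\widehat h-h|\le KR/T$. Suppose that in each later round the expected payment to plan $x$ is $\langle\mu_t-\widehat h,x\rangle$ plus a term independent of $x$, where $\mu_t$ is bounded and fixed before the round. Then*
$$\mathbb E\max_{x\in X}\sum_{t>T_1}\langle\mu_t,x-\widehat x_t\rangle\le KR.$$

**The secret.** The second phase has $N$ blocks of at most $m$ rounds each. For every view $\sigma$, fix a reference history $z_\sigma$ with that view. Let $g$ be a fixed smooth even density supported in $[-\frac12,\frac12]$. On $I=[-\frac32,\frac32]$, let
$$\varphi_n(\xi)=\cos\big(n\pi(\xi+\tfrac32)/3\big).$$
At the start of each block, the principal draws independent variables $\theta_{\sigma,n}$ with density $\kappa(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. It sets
$$\Theta_\sigma=\sum_{n\ge1}\frac{\theta_{\sigma,n}}{10n^2}\varphi_n,\qquad \zeta(\sigma)=\rho(z_\sigma)\int_I\xi\,\Theta_\sigma(\xi)\,d\xi.$$
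Thus $\int_I\Theta_\sigma=0$, $\|\Theta_\sigma\|_\infty\le1/6$, and $|\zeta|\le D$. The block's *secret* is $\Pi\zeta$.

**A block.** Number the block's rounds from $t=0$, and define
$$w_t=\frac{(1+\lambda)^t+(1-\lambda)^t}{(1+\lambda)^m+(1-\lambda)^m},\qquad \omega_t=\sqrt{\frac\beta\eta}\;\frac{(1+\lambda)^t-(1-\lambda)^t}{(1+\lambda)^m+(1-\lambda)^m}.$$
The block starts with $p_0=0$ and a reference point $\bar x_0$, which is $x^\circ$ in the first block. In round $t$ the principal does the following.

1. If $z_t=z_\sigma$ for some $\sigma$, it draws $\xi_t$ from the density $f_{\sigma,t}=\frac13+w_t\Theta_\sigma$ on $I$. Otherwise it draws $\xi_t$ from $g$.
2. It pays $q_t=B/2+\langle p_t-\widehat h,\widehat x_t\rangle+\xi_t$.
3. It updates $p_{t+1}=p_t+\eta\,\Pi(\bar x_t-\widehat x_t)$ and $\bar x_{t+1}=\bar x_t+\beta p_t$.

The block ends just before round $\tau$, the first $t$ with $t=m$, $|p_t|>2D$, or $|\bar x_t-x^\circ|>r/2$. If the last condition holds, the principal *aborts* and starts no more blocks. Otherwise the next block starts from the reference point $\bar x_\tau+\omega_\tau\Pi\zeta$. Leftover rounds pay $B/2-\langle\widehat h,\widehat x_t\rangle$. All payments lie in $[0,B]$.

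Given the start of the block, $F=-p_\tau$ is a function of the agent's views alone. We treat it as the agent's guess of the secret, with error $e=F-\Pi\zeta$. Write $e_j$ for the error in block $j$, and set $e_j=0$ if that block never starts.

**Proposition 3.2 (Forced decoding).** *Against an agent with regret at most $R$,*
$$\Pr(\text{abort})\le K\delta,\qquad \sum_{j=1}^N\mathbb E|e_j|^2\le KR^2/T.$$

*Proof idea.* The reference point climbs the payments like a slow gradient learner, and a no-regret agent must do nearly as well as that learner. The payments, in turn, move to favor the reference point over the agent. Together the two updates are unstable. A tiny initial multiple of the secret grows to full size unless the agent's play cancels it, and an uncancelled remainder $e$ costs about $|e|^2/\eta$ in regret. Appendix A gives the proof.

## 4 ONE ENVIRONMENT: FROM THE SECRET TO THE TABLE

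Fix a nonreference history $z$ with view $\sigma$, and let $\Delta(z)=u(z)-u(z_\sigma)$. In each block the principal computes
$$S=\sum_{t<\tau}w_t\left(\frac{\mathbf 1\{z_t=z\}}{\rho(z)}-\frac{\mathbf 1\{z_t=z_\sigma\}}{\rho(z_\sigma)}\cdot\frac{g(\xi_t)}{f_{\sigma,t}(\xi_t)}\right),\qquad Y=\frac{e(\sigma)\,S}{\Pi_{\sigma\sigma}}.$$
The sum $S$ has mean zero and measures how far chance favored $z$ over $z_\sigma$ during the block.

**Proposition 4.1 (Decoding errors reveal utilities).** *Let $\mathcal F$ contain the agent's seed and everything that happened before the block. For every payoff-based agent,*
$$\big|\mathbb E[Y\mid\mathcal F]-\Delta(z)\big|\le K\sqrt{\mathbb E[\,|e|^2\mid\mathcal F\,]}.$$

*Proof idea.* Moving a little probability from $z_\sigma$ to $z$ looks to the agent exactly like shifting a little of the payment noise at $z_\sigma$ by $\Delta(z)$. The latter changes the secret in proportion to $\Delta(z)$, and an accurate guess must follow that change.

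Let $\widehat\Delta(z)$ be the average of $Y$ over the $N$ blocks, and set $\widehat\Delta(z_\sigma)=0$. The principal outputs
$$\widehat u(z)=\frac{\widehat h(\sigma)}{\rho(\sigma)}+\widehat\Delta(z)-\sum_{z':\sigma(z')=\sigma}\frac{\rho(z')}{\rho(\sigma)}\widehat\Delta(z'),\qquad\sigma=\sigma(z).\tag{2}$$
If it aborted or $N=0$, it outputs zero.

**Theorem 4.2 (Learning the table).** *Let $\sqrt T\le R\le T^{3/4}$. For every table and every payoff-based agent with regret at most $R$ against this principal, with probability at least $1-K\delta$,*
$$\|\widehat u-u^\star\|_\infty\le K\delta^{-7/4}\,\frac R{T^{3/4}}\,\ln^{3/2}\frac{3T^{3/4}}R.$$

*Proof idea.* Up to logarithms, there are $\sqrt T$ blocks, and each gives a nearly unbiased estimate with standard deviation $R/\sqrt T$. Appendix B proves both statements of this section.

Suppose the agent has one information set and the environment is fully mixed. Then this one environment reveals the agent's entire payoff matrix up to one constant. The principal can compute its incentives in every other environment, and can also rank outcomes by its welfare.

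## 5 HIDING THE TABLE, AND WHAT IT COSTS

In this section $B$ may be any fixed payment cap. Let $k$ be the number of pure plans, and put $C_k=(B+1)(2\ln k+10)$. For $T\ge144$ and $R\ge C_k\sqrt{kT}$, set
$$\nu=(kT)^{-1/2},\qquad\gamma=9\nu^2,\qquad\eta_A=C_k/R\le\nu.$$

**The jittered learner.** Its state is a positive unit vector $\psi\in\mathbb R^k$, initially with equal coordinates. It plays pure plan $a$ with probability $\psi_a^2$. On receiving total payoff $y$, it sets $s=\eta_Ay/(B+1)$ and updates
$$v_b=\sqrt{\psi_b^2+\gamma+s\,\mathbf 1\{b=a\}},\qquad\psi^+=\frac{v+\nu J}{|v+\nu J|}.$$
The private jitter $J$ has independent coordinates with density $\kappa$. Since $v_b\ge3\nu$, the state stays positive.

**Theorem 5.1 (Hiding at regret $R$).** *Against every principal, the jittered learner satisfies the following.*

- *(i)* Regret. *Its regret is at most $R$ for every table.*
- *(ii)* Concealment. *Suppose $\|u'-u\|_\infty\le\varepsilon\le1$ and $u'-u$ has the same expectation under all plans. Then the laws of the principal's record under $u$ and $u'$ are within total variation distance $51\,kC_k\,\varepsilon\,T^{3/4}/R$.*

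*Both statements also hold if the principal chooses a new environment before each round, provided the condition in (ii) holds in each of them.*

*Proof idea.* Changing the table perturbs the learner's state by nearly a martingale. The principal needs about $\sqrt T$ rounds to locate the state from the learner's actions, and over that time the jitter absorbs the perturbation. Appendix C gives the proof.

**Corollary 5.2 (The threshold).** *Fix a game in which two terminal histories share a view, and a cap at least that of Section 2. Let $\varepsilon^\star(T,R)$ be the least error a principal can guarantee, with probability $3/4$, for all tables and all payoff-based agents with regret at most $R$. There are constants $c_0,C_0>0$ such that, for $T\ge144$ and $R\ge C_0\sqrt T$,*
$$\varepsilon^\star\ge c_0\min\{1,\alpha\},\qquad\text{and}\qquad\varepsilon^\star\le C_0\,\alpha\ln^{3/2}(3/\alpha)\ \text{ if }\alpha\le1,$$
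*where $\alpha=R/T^{3/4}$. In particular, $\varepsilon^\star\to0$ if and only if $R=o(T^{3/4})$.*

*Proof.* Theorem 4.2 gives the upper bound. For the lower bound, choose $W:Z\to\mathbb R$ with $\|W\|_\infty=1$ whose $\rho$-weighted sum over each view is zero. Take $u\equiv\frac12$ and $u'=u+\varepsilon W$, where $\varepsilon=\min\{\frac12,\alpha/(153kC_k)\}$. The two benchmarks are $\varepsilon$ apart, while the two records are within total variation $1/3$. The probabilities of error below $\varepsilon/2$ therefore sum to at most $4/3$, so one of them is below $3/4$. □

## 6 INSTANTIATION WITH OTHER LEARNERS

Following Anonymous (2027), a principal can approximate a frozen environment by recommending random plans to the other players and paying them for compliance. Suppose the intended environment reaches every terminal history of the game. Before each round, the other players choose how to respond to recommendations, as an arbitrary function of the past. Let $\chi_t$ be the resulting probability that one of their plans departs from its recommendation. The agent's regret is now measured against their actual play.

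**Corollary 6.1 (Imperfect freezing).** *If $\mathbb E\sum_t\chi_t\le V$, the same principal achieves, with probability at least $1-K\delta$,*
$$\|\widehat u-u^\star\|_\infty\le K\delta^{-7/4}\left(\frac R{T^{3/4}}+\frac V{T^{1/4}}\right)\ln^{3/2}(3T).$$

In a normal-form game with utilities in $[0,1]$, a bonus of $2$ makes obedience dominant by a margin of $1$. Suppose the other players run one learner per recommendation. Exponential weights with step $t^{-1/2}$ then gives $V=O(1)$, and the bandit algorithm Tsallis-INF gives $V=O(\log T)$ (Zimmert & Seldin, 2021). In both cases the rate of Theorem 4.2 holds up to logarithms.

## 7 RELATED WORK AND SCOPE

**Learning games through payments.** Zhang et al. (2024) introduced steering of no-regret learners with known utilities. Zhang et al. (2026), Yorulmaz & Başar (2026), and Anonymous (2027) learn incentives in about $\varepsilon^{-2}$ rounds at square-root regret. Our first phase is the payment game of the first and third of these papers. None of them recovers what Candogan et al. (2011) call the nonstrategic component of a game. Their restriction is necessary for the class of all no-regret agents. Corollary 5.2 determines when it is necessary for payoff-based agents.

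**Learning from learners.** Nekipelov et al. (2015) infer values from regret inequalities, and Jacq et al. (2019) infer rewards from a model of policy improvement. Guo et al. (2022), Abdel Sadek et al. (2026), and Petriconi et al. (2026) infer action rewards, preferences, or gap estimates from learning behavior. Our hidden part appears in no action's expected reward and in no regret inequality, and we assume no update rule.

**Privacy and feedback control.** Several of our tools come from other fields.

- Encoding a message in an unstable linear system follows Schalkwijk & Kailath (1966) and its control interpretation by Elia (2004). Here the incentive to stabilize the system comes from regret.
- Correlating an accurate estimate with a score, and integrating by parts against a prior, is the fingerprinting or score-attack method (Dwork et al., 2015; Cai et al., 2023). Asi et al. (2023) use fingerprinting for regret lower bounds under differential privacy, with at least $2T$ experts. Our result needs only two actions.
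- The jittered learner is a form of reinforcement learning in the style of Cross (1973), with noise added to the square roots of its probabilities. Absorbing a discrepancy gradually into noise follows Feldman et al. (2018).

**Scope.** Payoff-based feedback is essential, since an agent that knows its table and can identify $z_t$ can subtract its hidden part. The principal must know $R$ and the frozen environment. The two bounds differ by a factor $\ln^{3/2}(3/\alpha)$ and by game-dependent constants. Corollary 6.1 does not cover opponents who disobey $\sqrt T$ times; they could use disobedience to tell the agent about moves it did not see. We report no experiments.

## APPENDIX ROADMAP

Appendices A and B prove the upper bound. Appendix C proves Theorem 5.1 and can be read independently. Appendix D proves Corollary 6.1.

## A PROOFS FOR FORCED DECODING

*Proof of (1).* Every coordinate of $x^\circ$ is at least $r$. Hence $x^\circ+v$ extends to a solution of the sequence-form flow equations that is nonnegative on $\Sigma$. A sequence outside $\Sigma$ is followed by an information set, so its coordinate is the sum of its children's coordinates there. Induction from the leaves gives nonnegativity everywhere.

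For the second claim, choose pure plans with $x(\sigma)=1$ and $x'(\sigma)=0$. Then $1=\langle\Pi\mathbf 1_\sigma,x-x'\rangle\le D|\Pi\mathbf 1_\sigma|$, and $\Pi_{\sigma\sigma}=|\Pi\mathbf 1_\sigma|^2$. □

*Proof of Lemma 3.1.* Let $A=\sum_{t\le T_1}\langle h+p_t,x_t-x^\circ\rangle$. Gradient descent with step $T^{-1/2}$, diameter at most $K$, and gradients of norm at most $K$ has regret at most $K\sqrt T$ (Zinkevich, 2003). The comparator $-h$ is feasible because $|h|\le|c|\le D$. Since $\widehat x_t$ is unbiased, $\mathbb EA\le K\sqrt T\le KR$.

For every $x\in X$,
$$\sum_{t\le T_1}\big(U_t(x)-U_t(x_t)\big)=T_1\langle h-\widehat h,x-x^\circ\rangle-A.$$
Maximizing over $x$ and using (1) gives $rT_1\,\mathbb E|h-\widehat h|\le R+\mathbb EA$, which is the first claim.

Since $X$ has diameter at most $D$,
$$\max_x\sum_{t\le T}\big(U_t(x)-U_t(x_t)\big)\ge\max_x\sum_{t>T_1}\langle\mu_t,x-x_t\rangle-DT|h-\widehat h|-A.$$
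Take expectations and use $\mathbb E\langle\mu_t,\widehat x_t-x_t\rangle=0$. □

*Proof of Proposition 3.2.* **The true dynamics.** The weights satisfy $w_{t+1}=w_t+\eta\omega_t$ and $\omega_{t+1}=\omega_t+\beta w_t$. Using $(1+\lambda)^m\ge e^{\lambda m/2}\ge3/\alpha$ and $R\ge\sqrt T$, for $t\le m$ we have
$$w_0\le\alpha,\quad 0\le w_t\le w_m=1,\quad 0=\omega_0\le\omega_t\le\sqrt\delta,\quad\sum_{t<m}w_t^2\le\frac2\lambda.\tag{3}$$
The last bound follows from $w_t\le2(1+\lambda)^{t-m}$.

Define $\mu_t=p_t+w_t\Pi\zeta$ and $\ell_t=\bar x_t+\omega_t\Pi\zeta$. Then
$$\mu_{t+1}=\mu_t+\eta\,\Pi(\ell_t-\widehat x_t),\qquad\ell_{t+1}=\ell_t+\beta\mu_t.\tag{4}$$
The point $\ell$ carries over unchanged between blocks, while $\mu$ restarts at norm at most $\alpha D$. Under plan $x$ the noise has mean $w_t\langle\zeta,x\rangle$, so Lemma 3.1 applies to these $\mu_t$, with $\mu_t=0$ in leftover rounds.

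Let $L=|\ell-x^\circ|$ at the end of the last block. The stopping rule gives
$$|\ell_t-x^\circ|\le r/2+2\beta D+\sqrt\delta D\le r$$
throughout. It also gives $L\ge r/2-\sqrt\delta D\ge r/3$ after an abort. In particular, $p_t$, $\mu_t$, and $e$ have norm at most $K$.

**A fixed plan against the reference point.** Sum over all rounds of all blocks. By (4), the vector $\sum_t\mu_t\in H$ has norm $L/\beta$, and telescoping $|\ell_t-x^\circ|^2$ gives $\sum_t\langle\mu_t,\ell_t-x^\circ\rangle\le L^2/(2\beta)$. By (1),
$$\max_{x\in X}\sum_t\langle\mu_t,x-\ell_t\rangle\ge\frac{rL}\beta-\frac{L^2}{2\beta}\ge\frac{rL}{2\beta}.\tag{5}$$

**The reference point against the agent.** Since $\mu_t\in H$, (4) gives
$$\langle\mu_t,\ell_t-\widehat x_t\rangle=\frac{|\mu_{t+1}|^2-|\mu_t|^2}{2\eta}-\frac\eta2\big|\Pi(\ell_t-\widehat x_t)\big|^2.$$
Write $\mu^{(j)}$ for $\mu_\tau$ in block $j$, and set it to zero for blocks never started. Summing,
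$$\sum_t\langle\mu_t,\ell_t-\widehat x_t\rangle\ge\frac1{2\eta}\sum_j|\mu^{(j)}|^2-\frac{N\alpha^2D^2}{2\eta}-K\eta T.\tag{6}$$
As $N\le\sqrt T$, we have $N\alpha^2\le R^2/T$, so both subtracted terms are at most $KR$. Add (5) and (6) and apply Lemma 3.1:
$$\frac r{2\beta}\,\mathbb EL+\frac1{2\eta}\sum_j\mathbb E|\mu^{(j)}|^2\le KR.$$
Thus $\mathbb EL\le K\delta$, which bounds the abort probability by Markov's inequality. Also $\sum_j\mathbb E|\mu^{(j)}|^2\le KR^2/T$.

**The guess.** If $\tau=m$, then $e=-\mu_\tau$. If $|p_\tau|>2D$, then $|e|\le\frac32|p_\tau|\le3|\mu_\tau|$. In the remaining case the block is aborted and $|e|\le3D$, which happens at most once. Hence
$$\sum_j|e_j|^2\le9\sum_j|\mu^{(j)}|^2+9D^2.$$
Since $R^2\ge T$, the claim follows. □

## B PROOFS FOR LEARNING THE TABLE

*Proof of Proposition 4.1.* Condition on $\mathcal F$ throughout, and write $\Delta=\Delta(z)$. Let $o_t=(\sigma(z_t),u(z_t)+\xi_t)$. The quantities $p_t$, $\tau$, and $F$ are functions of the views. Consequently the agent's payoff in round $t$ is a function of $o_0,\dots,o_t$, and $x_t$ is a function of $o_0,\dots,o_{t-1}$. None of these functions involves $\theta$.

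For a bounded function $\varphi$ on $I$, define
$$S[\varphi]=\sum_{t<\tau}w_t\,\frac{\mathbf 1\{z_t=z_\sigma\}}{\rho(z_\sigma)}\cdot\frac{\varphi(\xi_t)}{f_{\sigma,t}(\xi_t)}.$$
Let $d(\xi)=g(\xi-\Delta)-g(\xi)$. It is supported in $I$ because $|\Delta|\le1$.

**Step 1: utility looks like payment.** Given $\theta$ and the earlier observations, $o_t=(\sigma,y)$ has density $x_t(\sigma)A_t(y)$, where
$$A_t(y)=\rho(z_\sigma)f_{\sigma,t}(y-u(z_\sigma))+\sum_{z'\ne z_\sigma:\,\sigma(z')=\sigma}\rho(z')\,g(y-u(z')).$$
Condition also on $o_t=(\sigma,y)$. By Bayes' rule, the $t$-th summands of $S$ and $S[d]$ both have mean
$$w_t\,\frac{g(y-u(z))-g(y-u(z_\sigma))}{A_t(y)}.$$
Both vanish on other views. Given $\theta$ and $o_0,\dots,o_t$, later observations are independent of $(z_t,\xi_t)$. Therefore $\mathbb E[F(\sigma)S\mid\theta]=\mathbb E[F(\sigma)S[d]\mid\theta]$.

Each summand of $S$ has mean $w_t(x_t(\sigma)-x_t(\sigma))=0$ given $\theta$ and the past. Thus $\mathbb E[S\mid\theta]=0$, and
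$$\mathbb E[e(\sigma)S]=\mathbb E[F(\sigma)S[d]].\tag{7}$$

**Step 2: an accurate guess follows the secret.** Given $\theta$, the stopped sequence $(z_t,\xi_t)_{t<\tau}$ has a density equal to the product of the factors $x_t(\sigma(z_t))\rho(z_t)$ and the noise densities. The parameter $\theta_{\sigma,n}$ enters only through the factors $f_{\sigma,t}$. These are affine in it and at least $1/6$ on $I$, so we may differentiate under the integral:
$$\frac{\partial}{\partial\theta_{\sigma,n}}\mathbb E[F(\sigma)\mid\theta]=\frac{\rho(z_\sigma)}{10n^2}\,\mathbb E[F(\sigma)S[\varphi_n]\mid\theta].$$
With $M_n=\int_I\xi\varphi_n(\xi)\,d\xi$, we also have
$$\frac{\partial}{\partial\theta_{\sigma,n}}(\Pi\zeta)(\sigma)=\frac{\rho(z_\sigma)}{10n^2}\,\Pi_{\sigma\sigma}M_n.$$

Let $b(\theta)=\mathbb E[e(\sigma)\mid\theta]$. The density $\kappa$ vanishes at $\pm1$ and satisfies $\int(\kappa')^2/\kappa=\pi^2$. Integration by parts and Cauchy–Schwarz give
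$$\Big|\mathbb E\frac{\partial b}{\partial\theta_{\sigma,n}}\Big|=\Big|\mathbb E\Big[b(\theta)\frac{\kappa'(\theta_{\sigma,n})}{\kappa(\theta_{\sigma,n})}\Big]\Big|\le\pi\sqrt{\mathbb E|e|^2}.$$
Hence
$$\big|\mathbb E[F(\sigma)S[\varphi_n]]-\Pi_{\sigma\sigma}M_n\big|\le Kn^2\sqrt{\mathbb E|e|^2}.\tag{8}$$

**Step 3: summing over frequencies.** The function $d$ is smooth, has integral zero, and vanishes with all its derivatives at the endpoints of $I$. Four integrations by parts give a uniformly convergent expansion $d=\sum_{n\ge1}d_n\varphi_n$ with $|d_n|\le Kn^{-4}$. Moreover,
$$\sum_nd_nM_n=\int_I\xi\,d(\xi)\,d\xi=\Delta.$$
Multiply (8) by $|d_n|$, sum over $n$, and use (7):
$$\big|\mathbb E[e(\sigma)S]-\Pi_{\sigma\sigma}\Delta\big|\le K\sqrt{\mathbb E|e|^2}.$$
Dividing by $\Pi_{\sigma\sigma}\ge r$ completes the proof. □

*Proof of Theorem 4.2.* Note that $m\le3\Lambda/\lambda$. If $N=0$, then $\sqrt T<6\Lambda/\sqrt\delta$, so $\alpha\ge T^{-1/4}\ge\delta^{1/4}/\sqrt{6\Lambda}$. The claim then follows from $\|u^\star\|_\infty\le K$. Otherwise
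$$\frac1N\le\frac{4m}T\le\frac{12\Lambda}{\sqrt{\delta T}}.\tag{9}$$

Fix $z$, and let $\mathcal F_j$, $S_j$, and $Y_j$ refer to block $j$. For the analysis, set $Y_j=\Delta(z)$ in blocks never started. Then $\overline Y=N^{-1}\sum_jY_j$ equals $\widehat\Delta(z)$ unless there is an abort.

**Bias.** Propositions 3.2 and 4.1 and Cauchy–Schwarz give
$$\frac1N\sum_j\mathbb E\big|\mathbb E[Y_j\mid\mathcal F_j]-\Delta(z)\big|\le\frac{KR}{\sqrt{NT}}.$$

**Fluctuation.** In a started block, $S_j$ is a stopped martingale with increments bounded by $Kw_t$. By (3) and Azuma's inequality,
$$\Pr(S_j^2>x\mid\mathcal F_j)\le2e^{-\lambda x/K_0}$$
for some $K_0\le K$. Put $x_0=2K_0\Lambda/\lambda$. Integrating the tail gives $\mathbb E(S_j^2-x_0)^+\le K\alpha^2/\lambda$. Since $|e_j|\le K$,
$$\mathbb E\,\mathrm{Var}(Y_j\mid\mathcal F_j)\le K\,\mathbb E\big[|e_j|^2S_j^2\big]\le\frac K\lambda\big(\Lambda\,\mathbb E|e_j|^2+\alpha^2\big).$$
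These terms sum to at most $K\Lambda R^2/(\lambda T)$.

The differences $Y_j-\mathbb E[Y_j\mid\mathcal F_j]$ are orthogonal. Using (9),
$$\mathbb E|\overline Y-\Delta(z)|\le\frac{KR}{\sqrt{NT}}+\frac KN\sqrt{\frac{\Lambda R^2}{\lambda T}}\le K\delta^{-3/4}\alpha\Lambda^{3/2}.$$

Apply Markov's inequality at level $\delta$ to this bound for each $z$, and to $\mathbb E|\widehat h-h|\le KR/T$. Together with the abort event, the failure probability is at most $K\delta$. Formula (2) returns $u^\star$ when given the true $h$ and $\Delta$, and it is $K$-Lipschitz in them. □

## C PROOF OF THE HIDING THEOREM

Symbols in this appendix are local, and we write $\eta$ for $\eta_A$. The *affinity* of two densities $p,p'$ is $\int\sqrt{pp'}$. We use a version of sequential Hellinger subadditivity (compare Jayram, 2009).

**Lemma C.1.** *Let $\mathbb P,\mathbb P'$ be laws of a finite sequence whose conditional laws at step $i$ have affinity $1-h_i$. If $\mathbb E_{\mathbb P}\sum_ih_i\le\mathcal H$, their total variation distance is at most $4\sqrt{\mathcal H}$.*

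*Proof.* Work under $\mathbb P$, and let $L_i$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P$ through step $i$. The conditional mean of $\sqrt{L_i}$ is $\sqrt{L_{i-1}}(1-h_i)$. Let $\tau$ be the first step with $\sqrt{L_i}>2$, or the last step if there is none. Then $\mathbb E\sqrt{L_\tau}\ge1-2\mathcal H$ and $\mathbb EL_\tau\le1$, so $\mathbb E(1-\sqrt{L_\tau})^2\le4\mathcal H$.

On every path, $(1-L_{\rm last})^+\le2|1-\sqrt{L_\tau}|$. The expectation of the left side is the total variation distance. □

*Proof of Theorem 5.1(i).* Condition on the past and on the current payment rule and environment. Let $\bar y_b\in[0,1]$ be the expected payoff of plan $b$ divided by $B+1$, and let $r_b=\bar y_b-\sum_a\psi_a^2\bar y_a$. Fix $b$, and put $P=\psi_b^2$ and $Q=P+\gamma$.

First average over the jitter. By symmetry of $J_b$ and $\nu/v_b\le1/3$,
$$\mathbb E_J(v_b+\nu J_b)^{-2}\le\frac1{v_b^2}\cdot\frac{1+\nu^2/v_b^2}{(1-\nu^2/v_b^2)^2}\le\frac1{v_b^2}\Big(1+\frac{5\nu^2}Q\Big).$$
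Now $1/P^+=1+\sum_{c\ne b}(v_c+\nu J_c)^2/(v_b+\nu J_b)^2$, the coordinates of $J$ are independent, and $|v|^2+k\nu^2=1+s+10/T$. Therefore
$$\mathbb E_J\frac1{P^+}\le\frac{1+s+10/T}{v_b^2}\Big(1+\frac{5\nu^2}Q\Big).$$

Write $v_b^2=Q(1+x)$, where $x=s\mathbf 1\{a=b\}/Q\ge0$. Then
$$\frac{1+s+10/T}{1+x}\le1-x+x^2+s+\frac{10}T.$$
Also $\mathbb Ex\ge\eta\bar y_b-\eta\gamma/Q$, $\mathbb Ex^2\le\eta^2/Q$, and $\mathbb Es=\eta\sum_a\psi_a^2\bar y_a$. Hence
$$\mathbb E\frac1{P^+}\le\frac1Q\exp\Big(-\eta r_b+\frac{10}T+\frac{\eta\gamma+\eta^2+5\nu^2}Q\Big)\le\frac1P\exp\Big(-\eta r_b+\frac{10}T\Big).$$
The last step uses $\eta\gamma+\eta^2+5\nu^2\le\gamma$ and $P/Q=1-\gamma/Q\le e^{-\gamma/Q}$.

So $\exp(\eta\sum_{i\le t}r_{b,i}-10t/T)/\psi_{b,t+1}^2$ is a supermartingale starting at $k$. It follows that $\mathbb E\exp(\eta\sum_{i\le t}r_{b,i})\le ke^{10}$. Summing over $b$ and applying Jensen's inequality gives
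$$\mathbb E\max_b\sum_{i\le t}r_{b,i}\le\frac{2\ln k+10}\eta=\frac R{B+1}.\qquad\square$$

*Proof of Theorem 5.1(ii).* **A coupled state.** Let $\lambda=8/\sqrt T\le2/3$, so that $\nu\sqrt k=\lambda/8$ and $\eta\le\lambda/8$. Run the learner with table $u$. Alongside it, maintain a second state $\psi'$, initially equal to $\psi$. Using the same $a$, $z$, and $q$, compute $s'$ from $u'(z)+q$, and compute $v'$ from $\psi'$ and $s'$. Update $\psi'$ with the jitter
$$J'=J+(\lambda/\nu)(v-v').$$
Then $v'+\nu J'=(1-\lambda)v'+\lambda v+\nu J$, which is positive. Let $d=\psi'-\psi$.

**Reinforcement adds little discrepancy.** We claim that, conditionally on the past and the current rule,
$$\mathbb E|v'-v|^2\le(1+2\eta)|d|^2+2k\eta^2\varepsilon^2.\tag{10}$$
The map $x\mapsto\sqrt{x^2+\gamma}$ is $1$-Lipschitz, so it suffices to prove this with $\gamma=0$. Only coordinate $a$ then changes. With $x=\psi_a$ and $x'=\psi'_a$,
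$$\sqrt{x'^2+s'}-\sqrt{x^2+s}=c_1d_a+c_2\frac{s'-s}{2x},$$
where
$$c_1=\frac{x+x'}{\sqrt{x^2+s'}+\sqrt{x'^2+s'}},\qquad c_2=\frac{2x}{\sqrt{x^2+s'}+\sqrt{x^2+s}}.$$
Both lie in $[0,1]$. Since $s,s'\le\eta$, we have $1-c_1\le2\sqrt\eta/x$ and $1-c_2\le\sqrt\eta/x$. As $|s'-s|\le\eta\varepsilon$, the squared distance increases by at most
$$\frac{d_a(s'-s)}{\psi_a}+\frac{3\eta^{3/2}\varepsilon|d_a|}{\psi_a^2}+\frac{\eta^2\varepsilon^2}{4\psi_a^2}.$$

Plan $a$ has probability $\psi_a^2$. By hypothesis, $\mathbb E[s'-s\mid a]$ does not depend on $a$. Also $\langle\psi,d\rangle=-|d|^2/2$, because both states are unit vectors. The expected increase is therefore at most
$$\tfrac12\eta|d|^2+3\eta^{3/2}\varepsilon\sqrt k\,|d|+\tfrac14k\eta^2\varepsilon^2.$$
The middle term is at most $\frac32\eta|d|^2+\frac32k\eta^2\varepsilon^2$, which proves (10).

**The shifted jitter removes discrepancy.** For nonzero vectors,
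$$\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|^2\le\frac{|y-y'|^2}{|y|\,|y'|}.$$
The vectors $v+\nu J$ and $v'+\nu J'$ differ by $(1-\lambda)(v'-v)$. Their norms are at least $1-\lambda/8$ and $1-9\lambda/8$, since $v,v'$ are nonnegative with norm at least $1$. Using $\lambda\le2/3$,
$$|d^+|^2\le\frac{(1-\lambda)^2}{1-5\lambda/4}|v'-v|^2\le(1-\lambda/2)|v'-v|^2.$$
Together with (10), this gives $\mathbb E|d^+|^2\le(1-\lambda/4)\mathbb E|d|^2+2k\eta^2\varepsilon^2$. In every round, therefore,
$$\mathbb E|d|^2\le k\eta^2\varepsilon^2\sqrt T,\qquad\mathbb E|v'-v|^2\le2k\eta^2\varepsilon^2\sqrt T.\tag{11}$$

**Comparing the records.** Let $\mathbb P$ be the law of the sequence of tuples (principal's randomness and choices, $a$, $z$, $q$, $J'$) in this construction. Let $\mathbb P'$ be the corresponding law when the learner really has table $u'$ and the last entry is its own jitter. Their marginals on the principal's record are the two laws to be compared.

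A history determines both $\psi$ and $\psi'$, because $J$ can be recovered recursively from $J'$. After that history, the learner under $\mathbb P'$ has state $\psi'$. The conditional laws thus differ in only two places.

- The laws of $a$ have affinity $\langle\psi,\psi'\rangle=1-|d|^2/2$.
- The laws of the jitter are translates by $(\lambda/\nu)(v-v')$. Since $\int((\sqrt\kappa)')^2=\pi^2/4$, their affinity is at least $1-\frac{\pi^2}8(\lambda/\nu)^2|v-v'|^2=1-8\pi^2k|v-v'|^2$.

By (11), Lemma C.1 applies with $\mathcal H=160k^2\eta^2\varepsilon^2T^{3/2}$. The distance is at most $51k\eta\varepsilon T^{3/4}$, and $\eta=C_k/R$. □

## D PROOF FOR IMPERFECT FREEZING

*Proof of Corollary 6.1.* The case $N=0$ is as in Theorem 4.2, so assume (9).

In round $t$, every expected payoff and the conditional mean of $\widehat x_t$ are within $K\chi_t$ of their frozen values. If $V\le R$, the proofs of Lemma 3.1 and Proposition 3.2 therefore go through with an additional term $KV\le KR$. We treat this case first.

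Couple each started block with a frozen copy that has the same past, agent seed, and $\theta$. The two agree until some other player's plan first departs from its recommendation. Let $C_j$ be the event that this happens in block $j$, so $\sum_j\Pr(C_j)\le V$. Mark quantities of the copy with a star, and include earlier copies in $\mathcal F_j$. Since errors are bounded,
$$\sum_j\mathbb E|e_j^*|^2\le K(R^2/T+V).$$
Proposition 4.1 applies to each copy. The bias and fluctuation bounds of Appendix B then give
$$\mathbb E|\overline Y^{\,*}-\Delta(z)|\le K\delta^{-3/4}\big(\alpha+\sqrt V\,T^{-1/4}\big)\Lambda^{3/2}.$$
Here $\sqrt V\,T^{-1/4}\le\alpha+VT^{-1/4}$.

Next, $|Y_j-Y_j^*|\le K(|S_j|+|S_j^*|)\mathbf 1_{C_j}$. The sum $S_j^*$ is a stopped martingale. The sum $S_j$ is a stopped martingale plus a drift of size at most $K\sum_t\chi_t$ over the block. Both martingales have increments bounded by $Kw_t$. They are therefore at most $K\sqrt{\ln(3T)/\lambda}$ in absolute value except with probability $T^{-2}$, and are always at most $KT$. Hence
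$$\frac1N\sum_j\mathbb E|Y_j-Y_j^*|\le\frac KN\Big(1+V\sqrt{\ln(3T)/\lambda}\Big)\le K\delta^{-3/4}\big(\alpha+VT^{-1/4}\big)\ln^{3/2}(3T).$$
Markov's inequality finishes this case as in Theorem 4.2.

If $V>R$, the same decomposition of $S_j$ gives $N^{-1}\sum_j\mathbb E|Y_j|\le K(\lambda^{-1/2}+V/N)$. Since $V>\sqrt T$, this is at most $K\delta^{-1/2}\Lambda VT^{-1/4}$. The same bound holds for $\mathbb E\|\widehat u\|_\infty$, whether or not the principal aborts, and for $\|u^\star\|_\infty$. Markov's inequality again gives the claim. □
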